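\documentclass[a4paper,12pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\bX}{\mathbf X}
\newcommand{\bZ}{\mathbf Z}
\newcommand{\F}{\mathcal F}
\newcommand{\cK}{\mathcal K}
\newcommand{\cE}{\mathcal E}
\newcommand{\cO}{\mathcal O}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\ii}{\mathrm i}
\newcommand{\1}{\mathbf 1}
\newcommand{\Me}{\mathrm{Me}}
\newcommand{\Mee}{\widehat{\mathrm{Me}}}
\newcommand{\lmed}{\widehat\lambda_n^{\mathrm{med}}}
\newcommand{\lcomb}{\widetilde\lambda_n^{\mathrm{med}}}
\newcommand{\HK}{\mathcal A_K}
\newcommand{\HW}{\mathcal A_{W_n}}
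\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Corr}{Corr}
\DeclareMathOperator{\cum}{cum}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Lip}{Lip}

\begin{document}

\title{Median-based intensity estimation for stationary determinantal point processes, from short-range to hyperuniform models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The intensity of a stationary point process can be estimated robustly by a median of cell counts. For determinantal point processes, Biscio and Coeurjolly proved that this estimator is asymptotically normal when the kernel has compact support, its Fourier transform is less than one, and two implicit conditions hold. We prove a central limit theorem, with convergence of all moments, without any of these assumptions. It covers hyperuniform models such as the sine and Ginibre processes, whose cell counts are not asymptotically independent. The classical variance factor $\pi/2$ is then replaced by an explicit factor in $[\pi/6,\pi/2]$, and both bounds are sharp. We compute the bias and give a necessary and sufficient condition for it to be negligible. We also obtain confidence intervals that resist outliers, and we show that combining several grids strictly reduces the asymptotic variance for non-hyperuniform models.
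\end{abstract}

\section{Introduction}

Many spatial point patterns are more regular than a Poisson sample, because nearby events inhibit each other. General accounts of the models available for such data include \citet{MW}. Determinantal point processes (DPPs), which originate in \citet{Macchi} and were developed as statistical models by \citet{LMR}, are convenient because all their moments are determined by one kernel. They range from almost Poisson models to hyperuniform ones, in which the variance of the number of points in a large cube is negligible compared with its volume.

The first parameter to be estimated in a stationary model is the intensity $\lambda$. The usual estimator, the total count divided by the volume, is badly affected by spurious or missing points in a small part of the window. \citet{Coeurjolly} therefore proposed to cut the window $W_n$ into $k_n$ cells of volume $c_n$, to add a uniform noise to each count, and to divide the median of these values by $c_n$. We write $\lmed$ for this estimator.

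Its behaviour under a DPP is the subject of \citet[Proposition~8]{BC}, which is our starting point. Their central limit theorem needs a compactly supported kernel $C$ whose Fourier transform is less than one. It also needs two implicit conditions. A normalized probability $s_n$, defined in Section~\ref{sec:median}, must stay away from zero, and the median of a jittered count must be close enough to $\lambda c_n$. The asymptotic variance is expressed through $s_n$. Biscio and Coeurjolly conjectured that $s_n$ has no limit, and that $|W_n|\Var(\lmed)$ is asymptotically at most $\pi\lambda/2$.

The limit theory of DPPs has grown since then. \citet{PDL} bounded their $\alpha$-mixing coefficients. With these bounds, the general theorem of \citet{Coeurjolly} can be applied to kernels of order $|x|^{-d-\varepsilon}$. That theorem still restricts $k_n$ by a power of $c_n$, and it requires $s_n$ to be bounded, which fails for every hyperuniform DPP. The central limit theorems of \citet{PDL}, \citet{BYY} and \citet{CXY} for nonlinear statistics assume a decay rate for the kernel, and they concern local functionals rather than functions of growing cells. For hyperuniform processes, \citet{JS} obtain the joint Gaussian limit of the counts in a fixed number of large boxes. The median involves an unbounded number of them.

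This paper makes three contributions. First, we prove that $\lmed$ is asymptotically normal with no decay or spectral condition beyond the existence of the process, and with no relation between $k_n$ and $c_n$ (Theorem~\ref{thm:main}). The variance and the bias are explicit. In the hyperuniform case the variance differs from the one of an independent sample, by a factor that can reach three. Second, we settle the two conjectures: the one on $s_n$ is false and the one on the variance is true (Corollary~\ref{cor:explicit}). Third, we derive robust confidence intervals and the limit law of the combined estimator that \citet{BC} recommend on empirical grounds. The proofs do not use mixing coefficients. They rest on two inequalities whose constants depend neither on the kernel nor on the size of the cells.

Section~\ref{sec:dpp} presents these inequalities and describes the number of points in one cell. The estimators are studied in Section~\ref{sec:est}. Section~\ref{sec:sim} compares the theory with published simulations, and Section~\ref{sec:conclusion} concludes. The longer proofs are gathered in the Appendix.

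\section{Stationary determinantal point processes}\label{sec:dpp}

\subsection{Background and notation}

Let $\bX$ be a simple point process on $\R^d$, $d\ge1$. We write $|x|=\max_a|x_a|$ for $x\in\R^d$. For a bounded Borel set $A$, we write $|A|$ for its volume, $N(A)$ for the number of points of $\bX$ in $A$, and $v(A)=\Var N(A)$. For a function $u$, we put $N(u)=\sum_{x\in\bX}u(x)$. The process is a DPP with kernel $K$ if, for each $l\ge1$, its $l$-th order product density is $\det(K(x_a,x_b))_{a,b\le l}$. The following assumption is in force throughout.\medskip

\noindent\textbf{Assumption $\HK$.} $K(x,y)=e^{\ii x\cdot By}\,C(x-y)$, where $B$ is a real antisymmetric matrix and $C\in L^2(\R^d)$ is continuous, with $C(-x)=\overline{C(x)}$ and $C(0)=\lambda>0$. The integral operator with kernel $K$ satisfies $0\le K\le I$.\medskip

The last condition is necessary and sufficient for the DPP to exist \citep[Theorem~3]{Sos00}. Translations leave the determinants unchanged, so $\bX$ is stationary with intensity $\lambda$. The usual statistical setting is $B=0$. The condition then reads $0\le\F(C)\le1$, where $\F(C)(t)=\int C(x)e^{-2\ii\pi x\cdot t}\dd x$. We allow $B\neq0$ in order to include the Ginibre process.

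Let $S$ be a bounded Borel set. The compression $K_S$ of $K$ to $L^2(S)$ is of trace class, and for every bounded complex function $u$ vanishing outside $S$,
\begin{equation}\label{eq:laplace}
\E e^{N(u)}=\det\bigl(I+(e^u-1)K_S\bigr).
\end{equation}
In particular $N(S)$ is distributed as a sum of independent Bernoulli variables whose parameters $\beta_l^S$ are the eigenvalues of $K_S$. See \citet{Sos00} and \citet{HKPV}.

Put $h=|C|^2$, $\sigma^2=\lambda-\int h$ and $\psi_A(x)=|A\setminus(A+x)|$. The function $h$ is even, and $K^2\le K$ gives $\sigma^2\ge0$. The first two product densities yield
\begin{align}
\Cov(N(A),N(A'))&=\lambda|A\cap A'|-\int h(x)\,|A'\cap(A+x)|\dd x,\label{eq:cov}\\
v(A)&=\sigma^2|A|+\int h(x)\psi_A(x)\dd x\le\lambda|A|.\label{eq:var}
\end{align}
By dominated convergence, $v(A)/|A|\to\sigma^2$ along growing cubes. Thus $\bX$ is hyperuniform if and only if $\sigma^2=0$. For $B=0$ we have $\sigma^2=\int\F(C)(1-\F(C))$, so this happens exactly when $\F(C)$ is an indicator function.

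\subsection{Weak dependence properties}

The counts in adjacent cells of a hyperuniform DPP can remain correlated however large the cells are. We replace asymptotic independence by the next two results. The first one says that, up to a factor two, variances of sums are no larger than under independence.

\begin{proposition}\label{prop:variance}
Let $A_1,\dots,A_k$ be disjoint bounded Borel sets and $N_i=N(A_i)$. Let $U_1,\dots,U_k$ be independent random variables, independent of $\bX$.

\noindent(a) For all real functions $f_i$ such that $f_i(N_i,U_i)$ is square integrable,
\[
\Var\Bigl(\sum_{i=1}^kf_i(N_i,U_i)\Bigr)\le2\sum_{i=1}^k\Var f_i(N_i,U_i).
\]
(b) If $g_1,\dots,g_k$ are bounded, nonnegative, and either all nondecreasing or all nonincreasing, then $\E\prod_ig_i(N_i)\le\prod_i\E g_i(N_i)$.
\end{proposition}

Part (b) is a known form of negative association \citep{Lyons,PDL}. The point of (a) is that the $f_i$ need not be monotone. It is a bound of spectral independence type, in the sense of \citet{ALO}, for blocks of arbitrary size. Its proof combines a form of the stochastic covering property of \citet{PP} with the idea of \citet{Chen} of bounding eigenvalues through Lipschitz constants.

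The second result concerns joint cumulants, denoted by $\cum$.

\begin{proposition}\label{prop:cumulant}
For each $m\ge2$ there is a constant $M_m$, depending only on $m$, with the following property. For every bounded Borel set $A$ and all bounded real functions $u_2,\dots,u_m$ with bounded support,
\[
\bigl|\cum\bigl(N(A),N(u_2),\dots,N(u_m)\bigr)\bigr|\le M_m\,v(A)\prod_{s=2}^m\|u_s\|_\infty .
\]
\end{proposition}

Bounding the cumulants of a DPP in terms of a variance goes back to \citet{CL} and \citet{Sos02}. We need the form above because it involves neither $|A|$ nor the supports of the $u_s$.

\subsection{On the number of points in a large set}

The natural large parameter is $v(A)$ rather than $|A|$. Using it costs no extra assumption.

\begin{proposition}\label{prop:growth}
If $A_n$ are bounded Borel sets with $|A_n|\to\infty$, then $v(A_n)\to\infty$.
\end{proposition}

Let $U$ be uniform on $[0,1]$ and independent of $\bX$. The jittered count $Z=N(A)+U$ has density $t\mapsto\P(N(A)=\lfloor t\rfloor)$. We denote its cdf by $F_Z$ and its median by $\Me_Z=\inf\{t:F_Z(t)\ge1/2\}$. Let $\phi$ be the standard normal density, and define
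\begin{equation}\label{eq:b}
b(A)=\frac13+\frac13\,\frac{\sum_l(\beta_l^A)^2(1-\beta_l^A)}{\sum_l\beta_l^A(1-\beta_l^A)},
\qquad\text{so that}\qquad \frac13\le b(A)\le\frac{1+\|K\|}3\le\frac23 .
\end{equation}

\begin{proposition}\label{prop:local}
There are absolute positive constants $v_0,M,a$ such that the following holds whenever $v=v(A)\ge v_0$. Here $\mu=\lambda|A|$.

\noindent(a) $\bigl|\sqrt v\,\P(N(A)=m)-\phi((m-\mu)/\sqrt v)\bigr|\le M/\sqrt v$ for all $m\in\Z$. Moreover $\E e^{\pm(N(A)-\mu)/\sqrt v}\le e^2$.

\noindent(b) $|\Me_Z-\mu-b(A)|\le M/v$.

\noindent(c) If $t=\Me_Z+y\sqrt v$ with $y\in\R$, then $4F_Z(t)(1-F_Z(t))\le e^{-a\min(y^2,|y|)}$.
\end{proposition}

The local limit theorem in (a) is classical for Bernoulli sums; see \citet{FL} for its use with DPPs. Part (b) is the counterpart of the expansions of \citet{CRT}, \citet{Ouimet} and \citet{DO} for the Poisson, negative binomial and Skellam laws.

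\section{Robust estimators of $\lambda$}\label{sec:est}

\subsection{Median-based estimator of $\lambda$}\label{sec:median}

We observe $\bX$ on domains $W_n$ of the following form.\medskip

\noindent\textbf{Assumption $\HW$.} The cells $C_{n,i}=C_{n,0}+\Lambda_ni$, $i\in\Z^d$, are pairwise disjoint, where $\Lambda_n$ is an invertible matrix and $C_{n,0}$ is a bounded Borel set of volume $c_n$. The domain is $W_n=\bigcup_{i\in\cK_n}C_{n,i}$, where $\cK_n\subset\Z^d$ has $k_n$ elements. Both $k_n$ and $c_n$ tend to infinity.\medskip

The main example is a tiling by axis-parallel cubes, as in \citet{Coeurjolly}. We then say that the cells are cubic. Let $Z_{n,i}=N(C_{n,i})+U_i$, where the $U_i$ are independent, uniform on $[0,1]$ and independent of $\bX$. These variables have a common cdf $F_Z$ and median $\Me_Z$, both depending on $n$. Let $\widehat F$ be the empirical cdf of $\bZ=(Z_{n,i})_{i\in\cK_n}$, and put
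\[
\widehat F^{-1}(p)=\inf\{t:\widehat F(t)\ge p\},\qquad \Mee(\bZ)=\widehat F^{-1}(1/2),\qquad \lmed=\frac{\Mee(\bZ)}{c_n}.
\]
Finally let $v_n=v(C_{n,0})$, $b_n=b(C_{n,0})$, $r_n(i)=\Corr(N(C_{n,0}),N(C_{n,i}))$ and
\[
\Delta_n=\sqrt{\frac{k_n}{v_n}}\,\bigl(\Mee(\bZ)-\Me_Z\bigr),\qquad
\tau_n^2=\frac1{k_n}\sum_{i,i'\in\cK_n}\arcsin r_n(i-i').
\]
By \eqref{eq:cov}, $v_n$ and $\tau_n$ are explicit in terms of $\lambda$ and $h$. We can now state our main result.

\begin{theorem}\label{thm:main}
Assume $\HK$ and $\HW$. Then $v_n\to\infty$ and $\pi/6\le\tau_n^2\le\pi/2$. Moreover, as $n\to\infty$:

\noindent(a) $\Delta_n/\tau_n\to\mathcal N(0,1)$ in distribution, with convergence of all moments.

\noindent(b) $\Me_Z=\lambda c_n+b_n+\cO(1/v_n)$ with $1/3\le b_n\le2/3$, and
\[
\E\bigl(\lmed-\lambda\bigr)^2\sim\frac1{c_n^2}\Bigl(\frac{\tau_n^2v_n}{k_n}+b_n^2\Bigr).
\]
(c) The convergence in distribution
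\[
\frac{c_n}{\tau_n}\sqrt{\frac{k_n}{v_n}}\,\bigl(\lmed-\lambda\bigr)\to\mathcal N(0,1)
\]
holds if and only if $k_n/v_n\to0$. With $\lmed-b_n/c_n$ in place of $\lmed$, it holds as soon as $k_n/v_n^3\to0$.
\end{theorem}

The three parts correspond to those of \citet[Proposition~8]{BC}. Part (a) removes their assumptions on the kernel and on $s_n$. Part (b) replaces their estimate $\Me_Z-\lambda c_n=o(\sqrt{c_n})$. Part (c) turns their implicit sufficient condition into an explicit necessary and sufficient one. Since the constants in Propositions~\ref{prop:variance}, \ref{prop:cumulant} and~\ref{prop:local} do not depend on the kernel, the proof also applies when the kernel varies with $n$, provided that $v_n\to\infty$.

We now make the variance explicit. Let $s_n=\sqrt{c_n}\,\P(N(C_{n,0})=\lfloor\Me_Z\rfloor)$, which is the normalization used by \citet{BC}.

\begin{corollary}\label{cor:explicit}
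Assume $\HK$ and $\HW$.

\noindent(a) We have $s_n\sim\sqrt{c_n/(2\pi v_n)}$ and $|W_n|\Var(\lmed)\sim\tau_n^2v_n/c_n$. In particular,
\[
\liminf_{n\to\infty}s_n\ge(2\pi\lambda)^{-1/2}\qquad\text{and}\qquad\limsup_{n\to\infty}|W_n|\Var(\lmed)\le\pi\lambda/2 .
\]
(b) Let $\sigma^2>0$ and let the cells be cubic. Then $\tau_n^2\to\pi/2$ and $s_n\to(2\pi\sigma^2)^{-1/2}$. Further, $\sqrt{|W_n|}(\lmed-\lambda)\to\mathcal N(0,\pi\sigma^2/2)$ if and only if $k_n/c_n\to0$. When $B=0$,
\[
b_n\to\frac13+\frac1{3\sigma^2}\int\F(C)^2\,(1-\F(C)).
\]
(c) Let $\sigma^2=0$, let the cells be cubic and let $W_n$ be a cube. If $h$ is invariant under permutations of the coordinates and $h(x)=\cO(|x|^{-d-1})$, then
\[
\tau_n^2\to\frac\pi2-2d\arcsin\frac1{2d}.
\]
\end{corollary}

Part (a) shows that the condition $\liminf s_n>0$ always holds, and it proves the conjectured bound on the variance. The condition $\F(C)<1$ implies $\sigma^2>0$, so part (b) disproves the conjecture that $s_n$ has no limit.

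Part (c) applies to the sine process, $C(x)=\sin(\pi\lambda x)/(\pi x)$, for which the limit is $\pi/6$. Both bounds on $\tau_n^2$ in Theorem~\ref{thm:main} are therefore sharp. It also applies to the Ginibre process, with limit $\pi/2-4\arcsin(1/4)\approx0.560$, and to the most repulsive DPP of \citet{BL}, for which $\F(C)$ is the indicator of a ball. The constant comes from the limiting correlation $-1/(2d)$ of adjacent cubes, a known feature of hyperuniform systems \citep{Lebowitz,JS}.

\subsection{Outliers and confidence intervals}

We say that the data have at most $m_n$ contaminated cells if the observed pattern agrees with $\bX$ in all but $m_n$ cells. The choice of these cells and their content may depend in any way on $\bX$ and on the $U_i$. In this subsection all statistics are computed from the observed pattern.

Let $z_p$ be the standard normal quantile of order $p$. We estimate the scale by the interquartile range of the jittered sample, as \citet{DO} do for independent Skellam data. For $\alpha\in(0,1)$, define
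\[
\widehat\omega_n=\frac{\widehat F^{-1}(3/4)-\widehat F^{-1}(1/4)}{2z_{3/4}},\qquad
\mathcal I_n=\Bigl[\lmed-\frac1{2c_n}\pm\frac1{c_n}\Bigl(\frac14+z_{1-\alpha/2}\,\widehat\omega_n\sqrt{\frac{\pi}{2k_n}}\Bigr)\Bigr].
\]
This interval requires no knowledge of the kernel, and it is valid for every growth rate of $k_n$ and $c_n$.

\begin{proposition}\label{prop:ci}
Assume $\HK$ and $\HW$, and that at most $m_n=o(\sqrt{k_n})$ cells are contaminated. Then $\Delta_n/\tau_n\to\mathcal N(0,1)$ in distribution, and $\liminf_n\P(\lambda\in\mathcal I_n)\ge1-\alpha$. If moreover $\sigma^2>0$, the cells are cubic and $k_n/c_n\to0$, then $\P(\lambda\in\mathcal I_n)\to1-\alpha$.
\end{proposition}

\begin{proof}
The first claim is proved in the Appendix, together with Theorem~\ref{thm:main}(a). Without contamination, $\Var\widehat F(t)\le1/(2k_n)$ by Proposition~\ref{prop:variance}(a). Contamination changes $\widehat F$ by at most $m_n/k_n$. By Proposition~\ref{prop:local}(a), for each $y$ the variable $\widehat F(\lambda c_n+y\sqrt{v_n})$ therefore tends in probability to the standard normal cdf at $y$. Hence $\widehat\omega_n/\sqrt{v_n}\to1$ in probability. Now
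\[
c_n(\lmed-\lambda)-\tfrac12=\Delta_n\sqrt{v_n/k_n}+\bigl(\Me_Z-\lambda c_n-\tfrac12\bigr),
\]
and the last term lies in $[-1/4,1/4]$ for large $n$. So $\lambda\in\mathcal I_n$ as soon as $|\Delta_n|\le z_{1-\alpha/2}\sqrt{\pi/2}\,\widehat\omega_n/\sqrt{v_n}$. The lower bound follows from $\tau_n^2\le\pi/2$. Under the additional assumptions $\tau_n^2\to\pi/2$, and the bounded terms are negligible compared with $\sqrt{v_n/k_n}$.
\end{proof}

\subsection{Combined estimator of $\lambda$}

To reduce the influence of $k_n$, \citet{BC} compute the median-based estimator on $J$ grids and take the median $\lcomb$ of the $J$ values. They observed in simulations that this also lowers the standard deviation. The next result gives a theoretical counterpart. A superscript $j$ refers to the $j$-th grid.

\begin{proposition}\label{prop:combined}
Assume $\HK$ with $\sigma^2>0$, and let $J\ge3$ be odd. Suppose that $J$ cubic grids satisfy $\HW$ with the same $W_n$, that $k_n^j/c_n^j\to0$, and that $k_n^j/k_n^l$ has a limit in $(0,\infty)\setminus\{1\}$ for $j\ne l$. Define the $J\times J$ matrix
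\[
\Sigma_n^{jl}=\frac1{\sqrt{k_n^jk_n^l}}\sum_{i\in\cK_n^j}\sum_{i'\in\cK_n^l}\arcsin\frac{|C_{n,i}^j\cap C_{n,i'}^l|}{\sqrt{c_n^jc_n^l}} .
\]
The sequence $\Sigma_n$ is bounded. Along any subsequence on which $\Sigma_n\to\Sigma$, the variable $\sqrt{|W_n|}(\lcomb-\lambda)$ converges in distribution to the median of the coordinates of a $\mathcal N(0,\sigma^2\Sigma)$ vector. Moreover,
\[
\limsup_{n\to\infty}|W_n|\,\E\bigl(\lcomb-\lambda\bigr)^2<\pi\sigma^2/2 .
\]
\end{proposition}

The right-hand side is the asymptotic variance for each single grid, so the combined estimator is asymptotically strictly better than every one of its components. Up to the factor $\sigma$, its limit law depends only on the geometry of the grids.

\section{Comparison with simulation results}\label{sec:sim}

We report no new simulations, but the bias term $b_n/c_n$ can be checked against Table~1 of \citet{BC}. That table is based on 500 replications of two planar models with $\lambda=50$ on $[-n,n]^2$, so that $c_n=4n^2/k_n$. The models satisfy $\F(C)\le1/16$ ({\sc dpp1}) and $\F(C)\le9/16$ ({\sc dpp2}). By \eqref{eq:b}, $b_n$ lies in $[1/3,17/48]$ and $[1/3,25/48]$ respectively.

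Table~\ref{tab:bias} shows the resulting range of $b_n/c_n$, together with the difference between the reported means of $\lmed$ and of the unbiased standard estimator. Each observed value is within $0.2$ of the predicted range, which is about the Monte Carlo error of the reported means. The growth of the bias with $k_n$ seen in that study is thus accounted for by Theorem~\ref{thm:main}(b).

\begin{table}[ht]
\centering\small
\begin{tabular}{lccc}
\hline
&$k_n=9$&$k_n=25$&$k_n=49$\\
\hline
{\sc dpp1}, $n=1$&0.9 \ [0.75, 0.80]&2.4 \ [2.08, 2.21]&4.4 \ [4.08, 4.34]\\
{\sc dpp1}, $n=2$&0.3 \ [0.19, 0.20]&0.6 \ [0.52, 0.55]&1.2 \ [1.02, 1.08]\\
{\sc dpp2}, $n=1$&1.1 \ [0.75, 1.17]&2.8 \ [2.08, 3.26]&5.3 \ [4.08, 6.38]\\
{\sc dpp2}, $n=2$&0.3 \ [0.19, 0.29]&0.6 \ [0.52, 0.81]&1.2 \ [1.02, 1.60]\\
\hline
\end{tabular}
\caption{\label{tab:bias}Empirical bias of $\lmed$ deduced from \citet[Table~1]{BC}, followed by the theoretical range of $b_n/c_n$.}
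\end{table}

\section{Conclusion}\label{sec:conclusion}

The median-based estimator is asymptotically normal for every DPP satisfying $\HK$, as soon as the number and the volume of the cells tend to infinity. Its variance is equivalent to $\tau_n^2v_n/(k_nc_n^2)$, and it is asymptotically centred at a point lying between $1/(3c_n)$ and $2/(3c_n)$ above $\lambda$. In practice, the uncorrected estimator should be used only when the number of cells is small compared with the variance of one count. The interval $\mathcal I_n$ does not need this restriction.

Our method gives no rate for the normal approximation. Whether the rate $k_n^{-1/2}$ holds uniformly over all kernels, under a suitable normalization, is left open.

\section*{Appendix}

\subsection*{Proof of Proposition~\ref{prop:variance}}

Let $\cE$ be a finite set and $L$ a Hermitian matrix indexed by $\cE$ with $0\le L\le I$. The DPP with kernel $L$ is the random vector $\xi\in\{0,1\}^\cE$ such that $\P(\xi_e=1\text{ for all }e\in V)=\det L_V$ for all $V\subset\cE$. It satisfies the analogue of \eqref{eq:laplace}, and $1-\xi$ is a DPP with kernel $I-L$. By \citet[Theorem~8.1]{Lyons}, $\xi$ is negatively associated: two increasing functions of disjoint sets of coordinates have nonpositive covariance.

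For $f:\{0,1\}^\cE\to\R$, let $\Lip(f)$ be the largest change of $f$ when one coordinate is flipped. In Steps 1 and 2 we first suppose that $0<L<I$.

\medskip\noindent\emph{Step 1: conditioning on one coordinate.} Fix $e\in\cE$ and write
\[
L=\begin{pmatrix}p&w^*\\ w&L'\end{pmatrix},\qquad p=L_{ee}\in(0,1).
\]
Apply the Schur complement formula to $L$ and to $I-L$. It shows that, given $\xi_e=1$ or $\xi_e=0$, the other coordinates form a DPP with kernel
\[
L^1=L'-ww^*/p\qquad\text{or}\qquad L^0=L'+ww^*/(1-p),
\]
respectively, and that $0<L^1\le L^0<I$. By induction $\xi$ has full support, and conditioning on any set of coordinates leaves a DPP of the same kind.

From $L^2\le L$ we get $p^2+\|w\|^2\le p$. Hence $\tr L^0-\tr L^1=\|w\|^2/(p(1-p))\le1$. Let $g$ be a function of the coordinates other than $e$ with $\Lip(g)\le1$, and let $S$ be the sum of these coordinates. Both $S+g$ and $S-g$ are increasing, so negative association gives
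\[
\bigl|\E(g\mid\xi_e=1)-\E(g\mid\xi_e=0)\bigr|\le\E(S\mid\xi_e=0)-\E(S\mid\xi_e=1)=\tr L^0-\tr L^1\le1 .
\]
For a function $f$ of all coordinates, flipping $\xi_e$ itself costs at most $\Lip(f)$. Therefore
\begin{equation}\label{eq:cover}
\bigl|\E(f\mid\xi_e=1)-\E(f\mid\xi_e=0)\bigr|\le2\Lip(f).
\end{equation}

\noindent\emph{Step 2: the finite case.} Let $\cE_1,\dots,\cE_k$ be a partition of $\cE$. On the space of centred functions of $\xi$, consider the operator $Tf=\sum_i\E(f\mid\xi_{\cE_i})$. It is a sum of orthogonal projections, hence self-adjoint.

Flipping a coordinate $e\in\cE_i$ changes only the $i$-th term of $Tf$. Applying \eqref{eq:cover} conditionally on $\xi_{\cE_i\setminus\{e\}}$, we get $\Lip(Tf)\le2\Lip(f)$. Since $\Lip$ is a norm on centred functions, every eigenvalue of $T$ is at most $2$. Now let $f=\sum_if_i(\xi_{\cE_i})$ with centred $f_i$. By the Cauchy--Schwarz inequality,
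\[
\E f^2=\sum_i\E\bigl[f_i\,\E(f\mid\xi_{\cE_i})\bigr]\le\Bigl(\sum_i\E f_i^2\Bigr)^{1/2}\bigl(\E[f\,Tf]\bigr)^{1/2}\le\Bigl(\sum_i\E f_i^2\Bigr)^{1/2}\bigl(2\E f^2\bigr)^{1/2}.
\]
Thus $\Var\sum_if_i\le2\sum_i\Var f_i$. This extends to $0\le L\le I$ by applying it to $\varepsilon I+(1-2\varepsilon)L$ and letting $\varepsilon\to0$.

\medskip\noindent\emph{Step 3: passage to $\bX$.} We may assume that $|A_i|>0$. Let $A=\bigcup_iA_i$ and choose an orthonormal basis of each $L^2(A_i)$. Let $\cE_i$ consist of its first $m$ elements, and let $\Pi_m$ be the projection onto the span of $\cE=\bigcup_i\cE_i$. The matrix of $\Pi_mK_A\Pi_m$ defines a DPP $\xi$ on $\cE$.

The projection $\Pi_m$ commutes with multiplication by each $\1_{A_i}$, and $\Pi_mK_A\Pi_m\to K_A$ in trace norm. By \eqref{eq:laplace} and the continuity of the Fredholm determinant, the generating function of $(\sum_{e\in\cE_i}\xi_e)_{i\le k}$ converges to that of $(N_i)_{i\le k}$. These integer vectors therefore converge in distribution. Part (b) now follows from the negative association of $\xi$. Step 2 gives (a) for bounded functions of the $N_i$ alone, and then for square integrable ones by truncation.

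Finally, put $\bar f_i=\E(f_i(N_i,U_i)\mid N_i)$. Since the $U_i$ are independent,
\[
\Var\sum_if_i=\Var\sum_i\bar f_i+\sum_i\E\Var(f_i\mid N_i)\le2\sum_i\Var f_i .
\]

\subsection*{Proof of Proposition~\ref{prop:cumulant}}

We may assume that $\|u_s\|_\infty\le1$. Let $S$ be a bounded set containing $A$ and the supports of the $u_s$. We work on $L^2(S)$ and write $K$ for $K_S$ and $v$ for $v(A)$. Functions are identified with multiplication operators, and we put $P=\1_A$ and $Q=I-P$. The trace and Hilbert--Schmidt norms are $\|\cdot\|_1$ and $\|\cdot\|_2$. We have
\[
v=\tr\bigl(PKP-(PKP)^2\bigr)=\tr\bigl(P(K-K^2)P\bigr)+\|QKP\|_2^2 .
\]
Hence $\|QKP\|_2^2\le v$, and the commutator $[P,K]=PKQ-QKP$ satisfies $\|[P,K]\|_2^2\le2v$.

Let $u$ be a complex function with $\|u\|_\infty<1/4$, and let $G=e^u-1$, so that $\|G\|\le1/3$. Then $\Psi(u)=\log\det(I+GK)$ is well defined and analytic. Its derivative in a bounded direction $w$ is $\tr(wK_u)$, where
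\[
K_u=e^uK(I+GK)^{-1}=e^u(I+KG)^{-1}K,\qquad I-K_u=(I-K)(I+GK)^{-1}.
\]
The derivative of $K_u$ in the direction $w$ is $(I-K_u)wK_u$. Consequently, the second derivative of $\Psi$ in the directions $\1_A$ and $u_2$ equals
\[
H(u)=\tr\bigl(u_2K_uP(I-K_u)\bigr)=\tr(RD),
\]
where $R=(I+GK)^{-1}u_2e^u(I+KG)^{-1}$ and $D=KP(I-K)$.

The four blocks of $D$ are
\begin{align*}
PDP&=PKP-(PKP)^2,& QDQ&=-(QKP)(PKQ),\\
PDQ&=-(PKP)(PKQ),& QDP&=(QKP)\,P(I-K)P .
\end{align*}
The two diagonal blocks have trace norm at most $v$. The two others have Hilbert--Schmidt norm at most $\sqrt v$. Therefore
\[
|H(u)|\le2v\|R\|+2\sqrt v\,\|[P,R]\|_2 .
\]
Both inverses in $R$ have norm at most $3/2$. The projection $P$ commutes with multiplication operators, so
\[
[P,(I+GK)^{-1}]=-(I+GK)^{-1}G\,[P,K]\,(I+GK)^{-1},
\]
and similarly for $(I+KG)^{-1}$. It follows that $\|R\|=\cO(1)$ and $\|[P,R]\|_2=\cO(\sqrt v)$. Hence $|H(u)|\le Mv$ for an absolute constant $M$.

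By \eqref{eq:laplace}, the cumulant to be bounded is $\partial_{z_3}\cdots\partial_{z_m}H(z_3u_3+\dots+z_mu_m)$ at $z=0$. Cauchy's inequality on the polydisc of radius $1/(4m)$ bounds it by $M(4m)^{m-2}v$.

\subsection*{Proof of Proposition~\ref{prop:growth}}

If $\sigma^2>0$, the claim follows from \eqref{eq:var}. Let $\sigma^2=0$. By continuity, $h\ge\lambda^2/2$ on a centred Euclidean ball $D$, so that $\int_D\psi_A\le2v(A)/\lambda^2$.

Suppose that $d\ge2$, and let $A^*$ be the centred ball with the same volume as $A$. Riesz's rearrangement inequality \citep[Theorem~3.7]{LL} gives $\int_A\int_A\1_D(x-y)\dd x\dd y\le\int_{A^*}\int_{A^*}\1_D(x-y)\dd x\dd y$. Equivalently, $\int_D\psi_A\ge\int_D\psi_{A^*}$. For each $x\neq0$ we have $\psi_{A_n^*}(x)\to\infty$, and Fatou's lemma concludes.

Suppose now that $d=1$. Then $B=0$ and $\F(C)=\1_\Omega$ for a set $\Omega$ of measure $\lambda$. For any set $A$ of finite measure, any $x>0$ and any $y$, comparing the measures of $A$ and $A+x$ inside $(-\infty,y]$ shows that
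\begin{equation}\label{eq:psi}
\psi_A(x)\ge|A\cap[y-x,y]| .
\end{equation}
Taking for $y$ a density point of $\Omega$, we get $\psi_\Omega(t)\ge t/2$ for small $t>0$. By Plancherel's theorem, $\psi_\Omega(t)=2\int\sin^2(\pi tx)h(x)\dd x$. Hence
\begin{equation}\label{eq:infinite}
\pi^2\int|x|h(x)\dd x=\int_0^\infty\frac{\psi_\Omega(t)}{t^2}\dd t=\infty .
\end{equation}
Fix $R>0$ and a positive integer $m$ with $[0,R/m]\subset D$. The function $\psi_A(x)=\frac12\int|\1_A-\1_{A+x}|$ is even and subadditive. Together with \eqref{eq:psi}, this gives
\begin{align*}
|A|\,(R-\psi_A(R))&\le\int_A\bigl(R-|A\cap[y-R,y]|\bigr)\dd y\\
&=\int_0^R\psi_A\le m^2\int_0^{R/m}\psi_A\le\frac{2m^2v(A)}{\lambda^2}.
\end{align*}
If $v(A_n)$ were bounded along a subsequence, we would thus have $\liminf\psi_{A_n}(x)\ge|x|$ along it, for every $x$. By \eqref{eq:var} and Fatou's lemma, this contradicts \eqref{eq:infinite}.

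\subsection*{Proof of Proposition~\ref{prop:local}}

All implied constants in this proof are absolute. Write $N=N(A)=\sum_l\xi_l$ in distribution, where the $\xi_l$ are independent Bernoulli variables with parameters $\beta_l$. Then $v=\sum\beta_l(1-\beta_l)$. The third cumulant of $N$ is $\kappa=\sum\beta_l(1-\beta_l)(1-2\beta_l)$, so $|\kappa|\le v$ and $b(A)=1/2-\kappa/(6v)$.

Let $\chi(\theta)=\E e^{\ii\theta(N-\mu)}$. Since $|1-\beta+\beta e^{\ii\theta}|^2=1-4\beta(1-\beta)\sin^2(\theta/2)$, we have
\[
|\chi(\theta)|\le\rho(\theta):=e^{-2v\theta^2/\pi^2},\qquad|\theta|\le\pi .
\]
In the integrals below, the region $|\theta|>1/2$ therefore contributes an amount exponentially small in $v$.

For complex $|z|\le1$ we have $|\E e^{z(\xi_l-\beta_l)}-1|\le|z|^2\beta_l(1-\beta_l)\le1/4$. Hence $\log\E e^{z(N-\mu)}$ is analytic in the unit disc and bounded by $2v|z|^2$. Taking $z=\pm v^{-1/2}$ gives the exponential moments in (a). The Taylor coefficients of this logarithm are real and at most $2v$ in modulus. For $|\theta|\le1/2$ we can thus write $\chi=|\chi|e^{\ii\gamma}$, with
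\begin{equation}\label{eq:chi}
|\chi(\theta)|=e^{-v\theta^2/2}+\cO(v\theta^4\rho(\theta)),\qquad\gamma(\theta)=-\kappa\theta^3/6+\cO(v|\theta|^5).
\end{equation}

(a) By \eqref{eq:chi}, $\chi(\theta)-e^{-v\theta^2/2}=\cO(v|\theta|^3\rho(\theta))$ for $|\theta|\le1/2$. This error has integral $\cO(1/v)$, and Fourier inversion gives the claim.

(b) For $j\in\Z$, the integral $\frac1{2\pi}\int_{-\pi}^\pi\frac{\sin((j+1/2)\theta)}{\sin(\theta/2)}\dd\theta$ equals $1$ if $j\ge0$ and $-1$ otherwise. Let $m$ be an integer with $|m-\mu|\le2$, and put $x=m-\mu-1/2$. Taking $j=m-1-N$ and then expectations,
\[
F_Z(m)=\P(N\le m-1)=\frac12+\frac1{2\pi}\int_{-\pi}^\pi\frac{\operatorname{Im}\bigl(e^{\ii\theta x}\overline{\chi(\theta)}\bigr)}{2\sin(\theta/2)}\dd\theta .
\]
For $|\theta|\le1/2$, by \eqref{eq:chi}, the integrand equals
\[
\frac{|\chi(\theta)|\sin(\theta x-\gamma(\theta))}{2\sin(\theta/2)}=e^{-v\theta^2/2}\Bigl(x+\frac{\kappa\theta^2}6\Bigr)+\cO\bigl(\theta^2(1+v\theta^2)^3\rho(\theta)\bigr).
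\]
Integrating, and using $x+\kappa/(6v)=m-\mu-b(A)$, we obtain for $t=m$
\[
F_Z(t)=\frac12+\frac{t-\mu-b(A)}{\sqrt{2\pi v}}+\cO(v^{-3/2}).
\]
Since $F_Z$ is affine between consecutive integers, this expansion holds for all $t\in[\mu,\mu+1]$. For $v_0$ large it gives $F_Z(\mu)<1/2<F_Z(\mu+1)$. Thus $\Me_Z\in[\mu,\mu+1]$, and taking $t=\Me_Z$ proves (b).

(c) Since $\phi(1)>1/5$, parts (a) and (b) show that the density of $Z$ at $t$ is at least $1/(5\sqrt v)$ when $|y|\le1$ and $v_0$ is large. So $|F_Z(t)-1/2|\ge\min(|y|,1)/5$ for all $y$, and
\[
4F_Z(t)(1-F_Z(t))=1-4(F_Z(t)-1/2)^2\le e^{-4\min(y^2,1)/25}.
\]
This suffices for $|y|\le10$. For $|y|>10$, note that $Z-\Me_Z$ and $N-\mu$ differ by at most $1\le\sqrt v$. Markov's inequality and (a) then give $4F_Z(t)(1-F_Z(t))\le4e^{3-|y|}\le e^{-|y|/2}$.

\subsection*{Proof of Theorem~\ref{thm:main}}

Proposition~\ref{prop:growth} gives $v_n\to\infty$. By \eqref{eq:cov}, \eqref{eq:var} and the disjointness of the cells, $r_n(i)\le0$ for $i\ne0$ and
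\begin{equation}\label{eq:rowsum}
\sum_{i\ne0}|r_n(i)|\le1-\sigma^2c_n/v_n\le1 .
\end{equation}
By stationarity $r_n(i)=r_n(-i)$, so $|r_n(i)|\le1/2$ for $i\neq0$. Since $\arcsin r\le\pi r/3$ on $[0,1/2]$, we get
\begin{equation}\label{eq:tau}
\frac\pi6+\frac\pi3\,\frac{\sigma^2c_n}{v_n}\le\tau_n^2\le\frac\pi2 .
\end{equation}

We prove the central limit theorem for $J\ge1$ grids at once, as this is needed for Proposition~\ref{prop:combined}. Each grid satisfies $\HW$, and the ratios $k_n^j/k_n^l$ and $v_n^j/v_n^l$ are assumed to be bounded. We often drop the index $n$, and we put $k=k^1$ and $v=v^1$. Define
\[
Y_i^j=\frac{N(C_i^j)-\lambda c^j}{\sqrt{v^j}},\qquad T^j[f]=\frac1{\sqrt{k^j}}\sum_{i\in\cK^j}\bigl(f(Y_i^j)-\E f(Y_i^j)\bigr).
\]
Let $(\widetilde Y_i^j)$ be a centred Gaussian family with the same covariances as $(Y_i^j)$, and define $\widetilde T^j[f]$ from it in the same way. Following the scheme of \citet{BM}, we treat polynomials first and then approximate in $L^2$.

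\begin{lemma}\label{lem:poly}
Let $p$ be a polynomial. The joint cumulants of order $m\ge2$ of $T^1[p],\dots,T^J[p]$ are $\cO(k^{1-m/2})$. Moreover,
\[
\Cov(T^j[p],T^l[p])=\Cov(\widetilde T^j[p],\widetilde T^l[p])+\cO(v^{-1/2}).
\]
\end{lemma}

\begin{proof}
For $\theta\in\R^{\cK^j}$ write $Y^j(\theta)=\sum_i\theta_iY_i^j$. The cells of one grid are disjoint, so Proposition~\ref{prop:cumulant} gives, for $s\ge2$,
\begin{equation}\label{eq:tensor}
\bigl|\cum\bigl(Y_i^j,Y^{l_2}(\theta_2),\dots,Y^{l_s}(\theta_s)\bigr)\bigr|\le M_s'\,v^{1-s/2}\,\|\theta_2\|_\infty\cdots\|\theta_s\|_\infty ,
\end{equation}
where $M'_s$ does not depend on $n$ or $i$.

By multilinearity it is enough to study the joint cumulant of the sums $\sum_{i\in\cK^{j_a}}(Y_i^{j_a})^{q_a}$, $a=1,\dots,m$, with $q_a\ge1$. Consider the table of slots $(a,s)$, where $a\le m$ is the row and $s\le q_a$. To a partition $\mathcal P$ of the slots, associate a bipartite multigraph. Its vertices are the rows and the blocks of $\mathcal P$, and each slot is an edge joining its row to its block. The formula of \citet{LS} states that the cumulant is the sum, over all $\mathcal P$ whose graph is connected, of
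\[
D_{\mathcal P}=\sum_{i_1,\dots,i_m}\ \prod_{V\in\mathcal P}\cum\bigl(Y_{i_a}^{j_a}:(a,s)\in V\bigr),
\]
where $i_a$ ranges over $\cK^{j_a}$. If $\mathcal P$ contains a singleton, then $D_{\mathcal P}=0$. Otherwise we claim that
\begin{equation}\label{eq:diagram}
D_{\mathcal P}=\cO\Bigl(k\prod_{V\in\mathcal P}v^{1-|V|/2}\Bigr).
\end{equation}

We have no bound on the sum of the absolute values of the terms, so we first remove the cycles of the graph. Fix a spanning tree, rooted at row $1$. For each edge $e=(a,s)$ outside the tree, let $\varepsilon^e=(\varepsilon^e_i)_{i\in\cK^{j_a}}$ be independent uniform signs, chosen independently for different edges. Averaging over the signs only,
\[
Y_{i_a}^{j_a}=\E_\varepsilon\bigl[\varepsilon^e_{i_a}\,Y^{j_a}(\varepsilon^e)\bigr].
\]
Insert this identity in the slot $e$. By multilinearity $D_{\mathcal P}=\E_\varepsilon D_{\mathcal P}(\varepsilon)$. Here $D_{\mathcal P}(\varepsilon)$ is obtained by placing $Y^{j_a}(\varepsilon^e)$ in each slot $e=(a,s)$ outside the tree and multiplying the summand by $\varepsilon^e_{i_a}$.

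Fix the signs. The index $i_a$ now occurs only in the signs attached to row $a$ and in the tree edges at $a$. Define vectors $\theta^a$ for the rows and $\gamma^V$ for the blocks, recursively from the leaves:
\[
\theta_i^a=\prod_{\substack{e\text{ in row }a\\ e\text{ not in the tree}}}\varepsilon_i^e\ \prod_{V\text{ child of }a}\gamma_i^V,
\qquad
\gamma_i^V=\cum\bigl(Y_i^{j_a},\,(L_e)_{e\in V\setminus\{e_V\}}\bigr).
\]
In the second formula, $e_V$ is the tree edge from $V$ to its parent row $a$. For another slot $e=(a',s)$ of $V$, we put $L_e=Y^{j_{a'}}(\theta^{a'})$ if $e$ is in the tree, in which case $a'$ is a child of $V$. Otherwise we put $L_e=Y^{j_{a'}}(\varepsilon^e)$.

Summing over the indices from the leaves to the root, and using multilinearity at each step, gives $D_{\mathcal P}(\varepsilon)=\sum_i\theta_i^1$. By \eqref{eq:tensor},
\[
\|\gamma^V\|_\infty\le M'_{|V|}\,v^{1-|V|/2}\prod_{a'\text{ child of }V}\|\theta^{a'}\|_\infty .
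\]
By induction $\|\theta^1\|_\infty\le\prod_VM'_{|V|}v^{1-|V|/2}$, which proves \eqref{eq:diagram}.

Each $D_{\mathcal P}$ is thus $\cO(k)$, and the first assertion follows. If $\mathcal P$ has a block of size at least three, then $D_{\mathcal P}=\cO(kv^{-1/2})$. The remaining partitions are the pairings, and their total contribution is exactly the corresponding cumulant for the Gaussian family. With $m=2$ this gives the second assertion.
\end{proof}

Let $\Gamma_n$ be the $J\times J$ matrix with entries
\[
\Gamma_n^{jl}=\frac1{\sqrt{k^jk^l}}\sum_{i\in\cK^j}\sum_{i'\in\cK^l}\arcsin\Cov(Y_i^j,Y_{i'}^l).
\]
Its diagonal entries are the $(\tau_n^j)^2$.

\begin{lemma}\label{lem:joint}
If $\Gamma_n\to\Gamma$, then $(\Delta_n^1,\dots,\Delta_n^J)\to\mathcal N(0,\Gamma)$ in distribution. This remains true if $o(\sqrt k)$ cells of each grid are contaminated.
\end{lemma}

\begin{proof}
Fix $x\in\R^J$. Let $t^j=\Me_Z^j+x_j\sqrt{v^j/k^j}$ and $S^j=\sqrt{k^j}\,(\widehat F^j(t^j)-F_Z^j(t^j))$, computed without contamination. We first show that $S=(S^1,\dots,S^J)$ converges to $\mathcal N(0,\Gamma/(2\pi))$.

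Let $f=\1_{(-\infty,0]}$ and $\varepsilon>0$. Choose a polynomial $p$ with $\int(f-p)^2\phi\le\varepsilon^2$. We have $\1\{Z_i^j\le t^j\}=f(Y_i^j+\delta_i^j)$, where $\delta_i^j=(U_i^j+\lambda c^j-t^j)/\sqrt{v^j}$ tends to $0$ uniformly by Proposition~\ref{prop:local}(b). By Proposition~\ref{prop:local}(a), $Y_i^j$ converges to $\mathcal N(0,1)$ and has bounded exponential moments. Hence
\[
\E\bigl(f(Y_i^j+\delta_i^j)-p(Y_i^j)\bigr)^2\to\int(f-p)^2\phi ,
\]
and the left-hand side does not depend on $i$. Proposition~\ref{prop:variance}(a) now yields
\begin{equation}\label{eq:approx1}
\limsup_n\E\bigl(S^j-T^j[p]\bigr)^2\le2\varepsilon^2 .
\end{equation}
For a standard Gaussian pair $(G,G')$ with correlation $r$ and a square integrable function $g$, the Hermite expansion gives $|\Cov(g(G),g(G'))|\le|r|\Var g(G)$. With \eqref{eq:rowsum}, this implies
\begin{equation}\label{eq:approx2}
\E\bigl(\widetilde T^j[f]-\widetilde T^j[p]\bigr)^2\le2\varepsilon^2 .
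\end{equation}
By Sheppard's formula, $\Cov(f(G),f(G'))=(\arcsin r)/(2\pi)$. So the covariance matrix of $(\widetilde T^j[f])_j$ is $\Gamma_n/(2\pi)$.

Let $\alpha\in\R^J$ with $\sum_j|\alpha_j|\le1$. Put $\omega^2=\alpha^\top\Gamma\alpha/(2\pi)$ and $\omega_n^2=\Var(\alpha\cdot T[p])$. Lemma~\ref{lem:poly} and \eqref{eq:approx2} give $\limsup|\omega_n-\omega|\le\sqrt2\,\varepsilon$. The cumulants of $\alpha\cdot T[p]$ of order at least three tend to zero. The method of moments, applied along subsequences on which $\omega_n$ converges, shows that $\E e^{\ii s\alpha\cdot T[p]}-e^{-s^2\omega_n^2/2}\to0$ for all real $s$. Using \eqref{eq:approx1}, we conclude that
\[
\limsup_n\bigl|\E e^{\ii s\alpha\cdot S}-e^{-s^2\omega^2/2}\bigr|\le2\sqrt2\,|s|\,\varepsilon .
\]
Since $\varepsilon$ is arbitrary, the convergence of $S$ follows.

By the definition of the sample median,
\[
\{\Delta_n^j\le x_j\}=\{\widehat F^j(t^j)\ge1/2\}=\bigl\{-S^j\le\sqrt{k^j}\,(F_Z^j(t^j)-1/2)\bigr\}.
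\]
By Proposition~\ref{prop:local}(a)--(b), the density of $Z_i^j$ is $(1+o(1))/\sqrt{2\pi v^j}$ uniformly between $\Me_Z^j$ and $t^j$. Hence $\sqrt{k^j}(F_Z^j(t^j)-1/2)\to x_j/\sqrt{2\pi}$. The limit law of $S$ has nondegenerate marginals by \eqref{eq:tau}, so its cdf is continuous. This proves the first claim. Contamination changes $\sqrt{k^j}\,\widehat F^j(t^j)$ by at most a deterministic $o(1)$, which does not affect the limit.
\end{proof}

We now return to a single grid and prove the three parts of the theorem.

\medskip
(a) By \eqref{eq:tau}, every subsequence has a further subsequence on which $\tau_n$ has a positive limit. Lemma~\ref{lem:joint} with $J=1$ therefore gives $\Delta_n/\tau_n\to\mathcal N(0,1)$, also under the contamination allowed in Proposition~\ref{prop:ci}.

For the moments, let $x>0$, $t=\Me_Z+x\sqrt{v_n/k_n}$ and $q=1-F_Z(t)\le1/2$. If $\Delta_n>x$, then at least half of the $Z_{n,i}$ exceed $t$. For $s\ge0$, the function $m\mapsto\E\exp(s\1\{m+U>t\})$ is bounded, positive and nondecreasing. Markov's inequality and Proposition~\ref{prop:variance}(b) give
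\[
\P(\Delta_n>x)\le\inf_{s\ge0}\bigl(e^{-s/2}(1-q+qe^s)\bigr)^{k_n}=\bigl(4q(1-q)\bigr)^{k_n/2}.
\]
The lower tail is treated in the same way, with nonincreasing functions. By Proposition~\ref{prop:local}(c), as soon as $v_n\ge v_0$,
\begin{equation}\label{eq:tail}
\P(|\Delta_n|>x)\le2\exp\Bigl(-\frac a2\min\bigl(x^2,x\sqrt{k_n}\bigr)\Bigr).
\end{equation}
All powers of $\Delta_n$ are thus uniformly integrable, and the moments converge.

(b) The expansion of $\Me_Z$ is Proposition~\ref{prop:local}(b). It gives
\begin{equation}\label{eq:decomp}
c_n\sqrt{k_n/v_n}\,\bigl(\lmed-\lambda\bigr)=\Delta_n+d_n,\qquad d_n=\sqrt{k_n/v_n}\,\bigl(b_n+\cO(1/v_n)\bigr),
\end{equation}
where $d_n$ is deterministic. By (a), $\E\Delta_n\to0$ and $\E\Delta_n^2-\tau_n^2\to0$. Hence $\E(\Delta_n+d_n)^2=\tau_n^2+d_n^2+o(1+|d_n|)\sim\tau_n^2+d_n^2$, which is the claim.

(c) By (a) and \eqref{eq:decomp}, the convergence holds if and only if $d_n\to0$. Since $1/3\le b_n\le2/3$, this means $k_n/v_n\to0$. Subtracting $b_n/c_n$ from the estimator replaces $d_n$ by $\cO(\sqrt{k_n/v_n^3})$.

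\subsection*{Proof of Corollary~\ref{cor:explicit}}

(a) The first equivalence follows from Proposition~\ref{prop:local}(a)--(b), and the second from Theorem~\ref{thm:main}(a). The two bounds use $v_n\le\lambda c_n$ and $\tau_n^2\le\pi/2$.

(b) Here $v_n\sim\sigma^2c_n$, so $\tau_n^2\to\pi/2$ by \eqref{eq:tau}. In view of (a) and Theorem~\ref{thm:main}(c), only the limit of $b_n$ remains to be proved. Let $P=\1_{C_{n,0}}$ and $Q=I-P$ act on $L^2(\R^d)$. Then $\|QKP\|_2^2=v_n-\sigma^2c_n=o(c_n)$ and $\|KP\|_2^2\le\lambda c_n$. Hence the operator
\[
PK^3P-(PKP)^3=(PKQ)K(KP)+(PKP)K(QKP)
\]
has trace $o(c_n)$. For $B=0$ we have $\tr(PK^3P)=c_n\int\F(C)^3$. The eigenvalues $\beta_l$ of $PKP$ therefore satisfy $\sum\beta_l^3=c_n\int\F(C)^3+o(c_n)$. Also $\sum\beta_l^2=\lambda c_n-v_n=c_n\int\F(C)^2+o(c_n)$. We insert these estimates in \eqref{eq:b}.

(c) Let $H(R)=\int_{|x|\le R}|x_1|h(x)\dd x$. As $R\to\infty$,
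\[
R\int_{|x|>R}h=o(H(R)).
\]
Indeed, if $H$ is bounded then $\int|x|h<\infty$ and the left-hand side tends to zero. Otherwise $H(R)\to\infty$, while the left-hand side is bounded by the decay assumption.

Let $\ell$ be the side length of the cells, let $e_a$ be a coordinate vector, and fix $\varepsilon\in(0,1)$. We have $\psi_{C_{n,0}}(x)\le\min(\ell^d,\ell^{d-1}\sum_a|x_a|)$, so \eqref{eq:var} gives
\[
v_n\le d\,\ell^{d-1}H(\varepsilon\ell)+\ell^d\int_{|x|>\varepsilon\ell}h=(1+o(1))\,d\,\ell^{d-1}H(\varepsilon\ell).
\]
If $|x|\le\varepsilon\ell$ and $x_a>0$, then $|C_{n,e_a}\cap(C_{n,0}+x)|\ge x_a((1-\varepsilon)\ell)^{d-1}$. Since $h$ is even, \eqref{eq:cov} gives
\[
v_n|r_n(e_a)|\ge\tfrac12((1-\varepsilon)\ell)^{d-1}H(\varepsilon\ell).
\]
Letting $n\to\infty$ and then $\varepsilon\to0$, we get $\liminf|r_n(\pm e_a)|\ge1/(2d)$. By \eqref{eq:rowsum}, these $2d$ correlations tend to $-1/(2d)$, and the sum of $|r_n(i)|$ over all other $i\ne0$ tends to zero. The proportion of cells of $W_n$ having all their $2d$ neighbours in $W_n$ tends to one, and the result follows.

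\subsection*{Proof of Proposition~\ref{prop:combined}}

Since $v^j\sim\sigma^2c^j$ and $k^jc^j=|W_n|$, the grids satisfy the standing assumptions of Lemma~\ref{lem:joint}. We first show that $\Gamma_n-\Sigma_n\to0$. On the diagonal this is Corollary~\ref{cor:explicit}(b).

Let $j\ne l$ and $w_{ii'}=|C_i^j\cap C_{i'}^l|/\sqrt{c^jc^l}$. The limit of $c^j/c^l$ differs from one, so there is $\vartheta<1$ such that all $w_{ii'}\le\vartheta$ for large $n$. Also $\sum_{i'}w_{ii'}=\sqrt{c^j/c^l}$ and $\sum_{i,i'}w_{ii'}=\sqrt{k^jk^l}$. By the convexity of $\arcsin$ on $[0,1]$,
\begin{equation}\label{eq:offdiag}
0\le\Sigma_n^{jl}\le\frac{\arcsin\vartheta}{\vartheta}<\frac\pi2=\Sigma_n^{jj}.
\end{equation}
In particular $\Sigma_n$ is bounded. For a cell $A$ of the $j$-th grid, \eqref{eq:cov} gives
\[
\sum_{i'}\Bigl|\Cov(N(A),N(C_{i'}^l))-\sigma^2|A\cap C_{i'}^l|\Bigr|\le2\int h\,\psi_A=o(c^j).
\]
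Thus $\max_i\sum_{i'}|\Cov(Y_i^j,Y_{i'}^l)-w_{ii'}|\to0$. Since $\arcsin$ is Lipschitz on compact subsets of $(-1,1)$, we obtain $\Gamma_n^{jl}-\Sigma_n^{jl}\to0$.

By \eqref{eq:decomp}, $\sqrt{|W_n|}$ times the error of the $j$-th estimator equals $\sqrt{v^j/c^j}\,\Delta_n^j+o(1)$. Consider a subsequence on which $\Sigma_n\to\Sigma$. For $g\in\R^J$, let $H(g)$ be the median of the coordinates of $\Sigma^{1/2}g$, and let $G$ be a standard Gaussian vector. Lemma~\ref{lem:joint} and the continuous mapping theorem give $\sqrt{|W_n|}(\lcomb-\lambda)\to\sigma H(G)$. The second moments converge by \eqref{eq:tail}. The subsequence can be chosen to realize the upper limit in the statement, so it remains to prove that $\E H(G)^2<\pi/2$.

The function $H$ is odd, because $J$ is odd. It is $\sqrt{\pi/2}$-Lipschitz, because the median is $1$-Lipschitz for the maximum norm and each row of $\Sigma^{1/2}$ has Euclidean norm $\sqrt{\pi/2}$. The Gaussian Poincar\'e inequality gives
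\[
\E H(G)^2\le\E\|\nabla H(G)\|^2\le\pi/2 .
\]
By the Hermite expansion, the first inequality is strict unless $H$ is linear. If $H$ were linear, $\R^J$ would be the union of the $J$ subspaces $\{g:H(g)=(\Sigma^{1/2}g)_j\}$. One of them, say the $j$-th, would then be the whole space. Taking $g=\Sigma^{1/2}e_j$, the entry $\Sigma^{jj}$ would be the median of the $j$-th column of $\Sigma$. By \eqref{eq:offdiag} it is the strict maximum of that column, which is a contradiction since $J\ge3$.

\end{document}
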